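# Combined Approximations for Operational Consistent Query Answering Beyond Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform operational consistent query answering scores a candidate answer by the fraction of operational repairs, or of complete repairing sequences, that support it. Calautti, Livshits, Pieris and Schneider gave a fully polynomial-time randomized approximation scheme (FPRAS) for both fractions in combined complexity, for primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth. They asked about arbitrary keys and functional dependencies (FDs).

For sequences, we give an FPRAS whenever the FDs of each relation have, up to equivalence, a left-hand side chain. Unless RP = NP, every other set of FDs rules out an FPRAS, already for a fixed one-atom query. For repairs, we give an FPRAS for the larger class of *reducible* sets of FDs, which covers any two keys per relation. Unless RP = NP, no other set admits one, except possibly for an explicit exceptional family that we leave open. Both schemes run in combined complexity, for a class of queries that contains the self-join-free ones of bounded fractional hypertreewidth and permits a limited form of self-joins.

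## 1 Introduction

Consistent query answering (CQA) extracts meaningful answers from a database that violates its constraints [3]. In the operational approach of Calautti, Libkin and Pieris [8], a repair is the outcome of a process. Each step picks two conflicting facts and deletes one or both, until no conflict remains. The *uniform* version [9] takes either all outcomes or all runs of this process to be equally likely.

**Example 1.1.** Let both attributes of Desk(employee, desk) be keys, and take the facts Desk(Ann, 1), Desk(Bob, 1) and Desk(Bob, 2). The second conflicts with the other two. There are five possible outcomes, and two of them keep Ann at desk 1. There are nine possible runs, and three of them keep her there. So this answer scores 2/5 under uniform repairs and 1/3 under uniform sequences. ∎

For primary keys and a fixed conjunctive query (CQ), both scores admit an FPRAS [9]. Calautti, Livshits, Pieris and Schneider [11] showed that the query may be part of the input if it is self-join-free and of bounded generalized hypertreewidth. They also showed that neither restriction can simply be dropped unless RP = NP.

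Less is known beyond primary keys. One set of FDs is shown in [9] to be inapproximable under uniform repairs. Keys under uniform repairs, and both keys and FDs under uniform sequences, are left open there even for fixed queries. The extension to keys and FDs is also the closing question of [11]. It is the subject of this paper.

### 1.1 Our Contributions

Our schemes apply to *$k$-local* CQs, for any fixed $k$. These include the self-join-free CQs of fractional hypertreewidth at most $k$, and every CQ is $k$-local for some $k$. The schema, the FDs and the query are all part of the input. Our lower bounds assume RP ≠ NP, and hold for a fixed set of FDs and a fixed one-atom query.

| FDs of a relation | Uniform repairs | Uniform sequences |
|---|---|---|
| chain (e.g., a primary key) | FPRAS | FPRAS |
| reducible, not a chain (e.g., Example 1.1) | FPRAS | no FPRAS |
| neither reducible nor exceptional | no FPRAS | no FPRAS |
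| exceptional | open | no FPRAS |

The classification is thus complete for sequences. For repairs it is complete whenever each relation has an attribute that no FD mentions, since exceptional sets then cannot occur.

The schemes of [11] follow the approach of van Bremen and Meel [7] to probabilistic databases. They encode repairs as trees and apply the tree-automata FPRAS of Arenas et al. [4]; see also [15] for a related counting class. The encoding repairs each key block independently, which is not possible in Example 1.1. We instead treat each relation as a black box. We prove that an arbitrary distribution on its subsets can be replaced by polynomially many weighted samples, while approximately preserving the probability of a $k$-local query, however small it is.

Both classes of FDs come from earlier work. Chains govern the exact counting of classical repairs [21], and give an FPRAS for classical repairs entailing a fixed query [10]. Reducibility restates the condition of Livshits, Kimelfeld and Roy [20] for finding an optimal subset repair. Under two keys, repairing sequences resemble reversed shellings of a bipartite graph, whose exact counting was recently proved #P-complete [5]. Our lower bound for sequences concerns approximation and uses a different reduction.

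## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. An *$\eta$-estimate* of $x\ge0$ is a number in $[e^{-\eta}x,e^{\eta}x]$. An FPRAS returns a value within relative error $\epsilon$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. By taking medians, success probability $3/4$ suffices.

**Relational Databases.** A database $D$ is a finite set of facts, and $D_R$ consists of its facts with relation name $R$. When $R$ is clear, $U$ denotes its set of positions. The *agree set* of two $R$-facts is the set of positions where they are equal.

**Functional Dependencies.** An FD has the form $R:X\to Y$ with $X,Y\subseteq U$, and it is a *key* if $X\cup Y=U$. For a set $\Sigma$ of FDs, $\Sigma_R$ consists of those over $R$. A set $Z\subseteq U$ is *closed* if $X\subseteq Z$ implies $Y\subseteq Z$ for all $X\to Y$ in $\Sigma_R$. The least closed superset of $Z$ is $Z^+$. Two sets of FDs are *equivalent* if they have the same closed sets.

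Two $R$-facts *conflict* if their agree set is not closed. This defines the *conflict graph*, whose independent sets are the *consistent* subsets of $D$.

**Conjunctive Queries.** A CQ $Q$ has the form $\mathrm{Ans}(\bar x)\text{ :- }R_1(\bar y_1),\dots,R_n(\bar y_n)$. We have $\bar c\in Q(D)$ if some homomorphism from $Q$ to $D$ sends $\bar x$ to $\bar c$. The CQ is *self-join-free* if no relation name is repeated.

A *tree decomposition* is a tree whose nodes carry bags of non-answer variables. The non-answer variables of each atom must lie together in some bag, and the bags containing a given variable must form a subtree. The *cover number* of a bag is the least total weight of a nonnegative weighting of the atoms that gives each variable of the bag weight at least 1. The *fractional hypertreewidth* is the minimum, over decompositions, of the largest cover number. Allowing only integer weights gives the generalized hypertreewidth, which is therefore no smaller.

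**Definition 2.1 (Local CQ).** The *tagged* query $Q^\sharp$ replaces each atom $R(\bar y)$ by $R^\sharp(z_R,\bar y)$, with one fresh variable $z_R$ per relation name. We call $Q$ *$k$-local*, written $Q\in\mathsf{LOC}_k$, if each relation name occurs in at most $k$ atoms and $Q^\sharp$ has fractional hypertreewidth at most $k$. ∎

A self-join-free CQ of fractional hypertreewidth at most $k$, where $k\geq 1$, is $k$-local: for each atom, attach a leaf whose bag holds its non-answer variables and its tag. So $\mathsf{LOC}_k$ contains the queries treated in [11]. It also contains long queries with self-joins. For example, paths of any length labelled $R_1R_1R_2R_2R_3R_3\cdots$ are 2-local.

**Known Results.** We use the following four facts.

- **(F1)** Counting the models of a DNNF circuit admits an FPRAS [23]. Such a circuit is built from literals by $\wedge$ and $\vee$, and the inputs of each $\wedge$-gate mention disjoint sets of variables.
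- **(F2)** The permanent of a matrix with nonnegative rational entries admits an FPRAS [16].
- **(F3)** For fixed $k$, given a CQ of fractional hypertreewidth at most $k$, one can find in polynomial time a decomposition with cover numbers $O(k^3)$ [22]. Given also a database, one can list in polynomial time all assignments to a bag that agree, for each atom, with some fact matching that atom [14].
- **(F4)** For some $\gamma>0$, it is NP-hard to approximate the vertex cover number of a cubic graph on $\nu$ vertices within additive error $\gamma\nu$ [1, 12].

Recall also that NP ⊆ BPP implies RP = NP [19].

## 3 Uniform Operational CQA

The framework below is that of [8, 9].

**Definition 3.1 (Repairing Sequences and Operational Repairs).** A *justified operation* deletes either two conflicting facts of the current database, or one fact that conflicts with another current fact. A *complete sequence* for $D$ is a sequence $s$ of justified operations that starts from $D$ and has a consistent result $s(D)$. These sequences form $\mathsf{CRS}(D,\Sigma)$. Their results are the *operational repairs*, which form $\mathsf{ORep}(D,\Sigma)$. ∎

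The *repair* and *sequence relative frequencies* are

$$\mathsf{RF}^{\mathsf{ur}}=\frac{|\{I\in\mathsf{ORep}(D,\Sigma):\bar c\in Q(I)\}|}{|\mathsf{ORep}(D,\Sigma)|},\qquad \mathsf{RF}^{\mathsf{us}}=\frac{|\{s\in\mathsf{CRS}(D,\Sigma):\bar c\in Q(s(D))\}|}{|\mathsf{CRS}(D,\Sigma)|}.$$

The next observation is essentially from [9].

**Lemma 3.2.** *The operational repairs are exactly the consistent subsets that contain all isolated vertices of the conflict graph.*

*Proof.* Isolated facts are never deleted. Conversely, let $I$ be such a subset, and consider a component with at least two facts. If $I$ meets it, delete its other facts one at a time, in order of decreasing distance from $I$. If not, do the same with the two ends of an edge in place of $I$, and then delete these ends together. ∎

**Classes of FDs.** Fix a relation name with FDs $\Delta$. For $K\subseteq U$, let $\mathrm{Min}(K)$ be the family of inclusion-minimal non-closed supersets of $K$. Start with $K_0=\emptyset$. As long as $\mathrm{Min}(K_i)=\{X,Y\}$ with $X^+=Y^+$, where $X=Y$ is allowed, put $K_{i+1}=X^+$. The sets $K_i$ grow strictly, so the process stops at some set $K_*$.

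**Definition 3.3 (Classes of FDs).** The set $\Delta$ is

- a *chain* if it is equivalent to a set of FDs whose left-hand sides are totally ordered by inclusion;
- *reducible* if $\mathrm{Min}(K_*)=\emptyset$;
- *exceptional* if $\mathrm{Min}(K_*)$ has at least three members, all have closure $U$, and any three distinct ones have union $U$. ∎

The process is the simplification procedure of [20] (common left-hand side, consensus, marriage), expressed through closed sets. Our proofs use only the definition above and the next lemma, proved in Appendix A.

**Lemma 3.4.** *The following hold.*

1. *$\mathrm{Min}(K)$ consists of the minimal sets among the $K\cup X$ with $X\to Y$ in $\Delta$ and $Y\not\subseteq K\cup X$. In particular, it is computable in polynomial time.*
2. *$\Delta$ is a chain iff $|\mathrm{Min}(K)|\le1$ for all $K\subseteq U$. In particular, chains are reducible.*
3. *Let $\mathrm{Min}(K_i)=\{X,Y\}$ with $X^+=Y^+=K_{i+1}$. Two facts that agree on $K_i$ but not on $K_{i+1}$ conflict iff they agree on $X$ or on $Y$.*

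Any two keys form a reducible set. So does $\{A\to B,\ B\to A,\ AC\to D\}$. The three keys $\{1\},\{2\},\{3\}$ are exceptional on a ternary relation. On a relation of arity four they are neither reducible nor exceptional. More generally, a position that no FD mentions lies in no $K_i$ and in no member of $\mathrm{Min}(K_i)$, so its presence excludes the exceptional case.

### 3.1 Problems of Interest

Let $\star\in\{\mathsf{ur},\mathsf{us}\}$, let $\mathsf C$ be a class of FD sets, and let $\mathsf Q$ be a class of CQs.

> PROBLEM: $\mathsf{OCQA}^\star[\mathsf C,\mathsf Q]$
>
> INPUT: A database $D$, a set $\Sigma$ of FDs with every $\Sigma_R$ in $\mathsf C$, a query $Q\in\mathsf Q$, and a tuple $\bar c$.
>
> OUTPUT: $\mathsf{RF}^\star(D,\Sigma,Q,\bar c)$.

Exact computation is #P-hard already for primary keys [11]. We first identify FDs for which approximation is hard too. Let $Q_R$ be the query $\mathrm{Ans}(\bar x)\text{ :- }R(\bar x)$ with distinct variables, which asks whether a given fact survives.

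**Theorem 3.5.** *Fix a relation name $R$ and a set $\Delta$ of FDs over $R$. Unless RP = NP:*

1. *If $\Delta$ is neither reducible nor exceptional, then $\mathsf{OCQA}^{\mathsf{ur}}[\{\Delta\},\{Q_R\}]$ has no FPRAS.*
2. *If $\Delta$ is not a chain, then $\mathsf{OCQA}^{\mathsf{us}}[\{\Delta\},\{Q_R\}]$ has no FPRAS.*

The proof is in Appendix B. Our main result is the positive counterpart.

**Theorem 3.6.** *For every fixed $k>0$:*

1. *$\mathsf{OCQA}^{\mathsf{ur}}[\mathsf{Reducible},\mathsf{LOC}_k]$ admits an FPRAS.*
2. *$\mathsf{OCQA}^{\mathsf{us}}[\mathsf{Chain},\mathsf{LOC}_k]$ admits an FPRAS.*

A primary key is a chain, so Theorem 3.6 contains the main theorem of [11]. Since $Q_R$ is 1-local, the two theorems combine as follows.

**Corollary 3.7.** *Assume RP ≠ NP. Fix $k>0$, a schema and a set $\Sigma$ of FDs over it, and consider $k$-local queries.*

1. *$\mathsf{RF}^{\mathsf{us}}$ admits an FPRAS iff every $\Sigma_R$ is a chain.*
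2. *If no $\Sigma_R$ is exceptional, then $\mathsf{RF}^{\mathsf{ur}}$ admits an FPRAS iff every $\Sigma_R$ is reducible.*

In particular, unless RP = NP, the largest number of keys per relation that guarantees an FPRAS is two for repairs and one for sequences.

### 3.2 Plan of Attack

Section 4 reduces query evaluation over independent relations to a counting problem about one relation, with no query. Section 5 solves that problem for reducible FDs under repairs, and for chains under sequences. Under sequences the relations are not independent, because their operations can be interleaved. We handle this by approximating the distribution with a mixture of polynomially many product distributions.

## 4 A Transfer Theorem

Let $D_1,\dots,D_m$ be the relations of $D$, including empty ones for names that occur only in $Q$. Let $\mu_i$ assign a nonnegative rational weight to each subset of $D_i$. For disjoint $A,B\subseteq D_i$, the *pinned weight* is

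$$\mu_i[A,B]=\sum_{A\subseteq I\subseteq D_i\setminus B}\mu_i(I).$$

For the given $Q$ and $\bar c$, put

$$W(\mu_1,\dots,\mu_m)=\sum_{I_1,\dots,I_m}\mathbf 1\big[\bar c\in Q(I_1\cup\dots\cup I_m)\big]\prod_{i=1}^m\mu_i(I_i).$$

This expression is linear in each $\mu_i$, with nonnegative coefficients.

**Theorem 4.1.** *Fix $k>0$. Suppose that each input determines $D$, $Q\in\mathsf{LOC}_k$, $\bar c$ and $\mu_1,\dots,\mu_m$. If $\mu_i[A,B]$ admits an FPRAS, given the input together with $i,A,B$, then so does $W(\mu_1,\dots,\mu_m)$.*

### 4.1 Explicit Weights

The case of small supports follows by compiling the query along a decomposition, in the spirit of [2, 7]. The proof is in Appendix C.

**Lemma 4.2.** *For fixed $k$ and $Q\in\mathsf{LOC}_k$, $W(\mu_1,\dots,\mu_m)$ admits an FPRAS when each $\mu_i$ is given as an explicit list of subsets with rational weights.*

### 4.2 Sparsifying the Weights

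Sampling directly from $\mu_i$ could miss the rare facts on which the query depends. We therefore force each small set of facts to appear, and then correct the weights. The correction is the balance heuristic of Veach and Guibas [25]. Its analysis is related to Karp–Luby sampling [18] and to sensitivity sampling [26].

Fix $i$ and an integer $N\geq1$. For $F\subseteq D_i$ with $|F|\le k$, including $F=\emptyset$, let $p_F=\mu_i[F,\emptyset]$. When $\mu_i(I)>0$, define

$$h(I)=\sum_{F\subseteq I,\ |F|\le k}\frac1{p_F}.$$

For each $F$ with $p_F>0$, draw $N$ samples, where a sample equals $I\supseteq F$ with probability $\mu_i(I)/p_F$. Each sample $I$ contributes weight $1/(Nh(I))$ to the set $I$. Call the resulting weight function $\hat\mu_i$. All samples, for all $i$, are independent.

**Lemma 4.3.** *Suppose that each relation name occurs at most $k$ times in $Q$. Let $W=W(\mu_1,\dots,\mu_m)$ and $\hat W=W(\hat\mu_1,\dots,\hat\mu_m)$. Then $\mathbb E\hat W=W$ and $\mathbb E\hat W^2\le(1+1/N)^mW^2$.*

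*Proof.* Let $W_i=W(\hat\mu_1,\dots,\hat\mu_i,\mu_{i+1},\dots,\mu_m)$, so that $W_0=W$ and $W_m=\hat W$. Condition on $\hat\mu_1,\dots,\hat\mu_{i-1}$. Let $g(I)$ be the value of the same expression with a unit weight on $I$ as its $i$-th argument. Then

$$W_{i-1}=\sum_I\mu_i(I)g(I),\qquad W_i=\sum_I\hat\mu_i(I)g(I).$$

For $\mu_i(I)>0$ we have

$$\mathbb E\,\hat\mu_i(I)=\sum_{F\subseteq I,\ |F|\le k}\frac{N\mu_i(I)}{p_F}\cdot\frac1{Nh(I)}=\mu_i(I),$$

and other sets are never sampled. Hence $\mathbb EW_i=W_{i-1}$.

CQs are monotone, so $g$ is monotone, and thus $p_F\,g(F)\le W_{i-1}$. A homomorphism uses at most $k$ facts of $D_i$. So whenever $\mu_i(I)>0$,

$$g(I)\le\sum_{F\subseteq I,\ |F|\le k}g(F)\le h(I)\,W_{i-1}.$$

Now $W_i$ is a sum of independent terms $g(I)/(Nh(I))$, one per sample, and each lies in $[0,W_{i-1}/N]$. Its variance is therefore at most $(W_{i-1}/N)\,\mathbb EW_i=W_{i-1}^2/N$. This gives $\mathbb EW_i^2\le(1+1/N)W_{i-1}^2$. Remove the conditioning and iterate over $i$. ∎

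*Proof of Theorem 4.1.* Let $0<\epsilon<1$ and $N=\lceil512m/\epsilon^2\rceil$. By Lemma 4.3, $\operatorname{Var}\hat W\le(2m/N)W^2$. By Chebyshev's inequality, $|\hat W-W|\le\epsilon W/4$ except with probability $1/16$.

It remains to simulate the experiment, which involves at most $m(|D|+1)^kN$ samples. We request $\eta$-estimates of pinned weights, for an inverse-polynomial $\eta\le\epsilon/(8m)$, with total failure probability at most $1/16$. These reveal which $p_F$ vanish, and give $\eta$-estimates of the values $h(I)$.

We draw each sample by self-reducibility [17]. Starting from $(A,B)=(F,\emptyset)$, add each remaining fact to $A$ or to $B$, with probabilities proportional to the two resulting pinned weights. Exact weights would give exactly the required distribution. Estimates change the probability at each step by at most $e^{2\eta}-1$. There are polynomially many steps. So for a suitable $\eta$, the simulated samples can be coupled to the ideal ones with failure probability at most $1/16$, including the error of implementing biased coins by fair bits.

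When the samples coincide, using estimates of $h$ changes $\hat W$ by a factor within $e^{\pm m\eta}$. Finally, Lemma 4.2 gives an $(\epsilon/8)$-estimate of the resulting value, except with probability $1/16$. With probability at least $3/4$, the output thus lies between $(1-\epsilon/4)e^{-\epsilon/4}W$ and $(1+\epsilon/4)e^{\epsilon/4}W$. Both bounds are within $\epsilon W$ of $W$. ∎

## 5 Combined Approximations

### 5.1 The Case of Uniform Repairs

Let $Z(E)$ be the number of consistent subsets of a set $E$ of facts. The following lemma, proved in Appendix D, is a counting version of the algorithm of [20], with permanents in place of maximum-weight matchings.

**Lemma 5.1.** *There is an FPRAS for $Z(E)$, given a set $E$ of $R$-facts and a reducible set of FDs over $R$.*

*Proof of Theorem 3.6(1).* Let $\mu_i$ be the indicator function of the operational repairs of $D_i$. By Lemma 3.2, the numerator of $\mathsf{RF}^{\mathsf{ur}}$ is $W(\mu_1,\dots,\mu_m)$ and the denominator is $\prod_i\mu_i[\emptyset,\emptyset]$.

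Let $S$ be the set of isolated facts of $D_i$. If $A$ is inconsistent or $B$ meets $S$, then $\mu_i[A,B]=0$. Otherwise $\mu_i[A,B]=Z(E)$, where $E$ consists of the facts of $D_i\setminus(A\cup B\cup S)$ that conflict with no fact of $A$. So pinned weights admit an FPRAS by Lemma 5.1. This handles the denominator, and Theorem 4.1 handles the numerator. ∎

### 5.2 The Case of Uniform Sequences

For chains, the one-relation problem can be solved exactly. The proof is in Appendix E.

**Lemma 5.2.** *Given a set $E$ of $R$-facts, a chain of FDs over $R$, disjoint $A,B\subseteq E$ and an integer $\ell$, we can count in polynomial time the complete sequences for $E$ of length $\ell$ whose result contains $A$ and avoids $B$.*

*Proof of Theorem 3.6(2).* Let $n=|D|$. Let $c_i(I,\ell)$ count the complete sequences for $D_i$ with result $I$ and length $\ell$. For rational $t>0$, define

$$\mu_i^t(I)=\sum_\ell c_i(I,\ell)\frac{t^\ell}{\ell!},\qquad W(\mu_1^t,\dots,\mu_m^t)=\sum_{L=0}^n a_Lt^L.$$

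By Lemma 5.2, each $\mu_i^t[A,B]$ is a polynomial in $t$ whose coefficients we can compute. So Theorem 4.1 gives an FPRAS for $W(\mu_1^t,\dots,\mu_m^t)$ for any given $t$.

A complete sequence for $D$ is an interleaving of complete sequences for $D_1,\dots,D_m$. Sequences of lengths $\ell_1,\dots,\ell_m$ with sum $L$ have $L!/\prod_i\ell_i!$ interleavings. Hence the numerator of $\mathsf{RF}^{\mathsf{us}}$ is $\sum_La_LL!$. The denominator is obtained in the same way from the polynomial $\prod_i\mu_i^t[\emptyset,\emptyset]$, and can be computed exactly.

Put $\varphi_L(t)=t^Le^{-t}$, whose integral over $[0,\infty)$ is $L!$. This function is unimodal and bounded by $L!$. So for an integer $q\geq1$, the Riemann sum $\frac1q\sum_{j=1}^{q^2}\varphi_L(j/q)$ differs from $\int_0^q\varphi_L$ by at most $2L!/q$. Moreover, $\int_q^\infty\varphi_L\le\frac1q\int_0^\infty t\varphi_L=(L+1)!/q$. Since all $a_L$ are nonnegative, the sum

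$$\frac1q\sum_{j=1}^{q^2}e^{-j/q}\;W\big(\mu_1^{j/q},\dots,\mu_m^{j/q}\big)$$

approximates the numerator within relative error $(n+3)/q$. Take $q=\lceil4(n+3)/\epsilon\rceil$. Compute an $(\epsilon/4)$-estimate of each summand, each with failure probability $1/(4q^2)$, and add them up. ∎

## 6 Future Work

Our classification has one gap: exceptional sets of FDs under uniform repairs. The reduction in Appendix B.1 needs a spare position to make copies of a fact, and these sets provide none. For the keys $\{1,2\},\{1,3\},\{2,3\}$ on a ternary relation, the underlying task is to approximately count the partial Latin squares contained in a given set of triples. We do not know its complexity. We also leave open which query classes beyond $\mathsf{LOC}_k$ admit an FPRAS.

## A Proof of Lemma 3.4

**Item (1).** Each listed set contains $X$ but not $Y$, so it is not closed. Conversely, a non-closed $Z\supseteq K$ has $X\subseteq Z$ and $Y\not\subseteq Z$ for some $X\to Y$ in $\Delta$. It therefore contains the listed set $K\cup X$.

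**Item (2).** The family $\mathrm{Min}(K)$ is invariant under equivalence. If the left-hand sides are totally ordered, then so are the sets in item (1), and at most one is minimal.

Conversely, suppose that $|\mathrm{Min}(K)|\le1$ for all $K$. Then $\mathrm{Min}(K_*)=\emptyset$, and $\mathrm{Min}(K_i)=\{X_i\}$ at each earlier step, with $X_0\subseteq K_1\subseteq X_1\subseteq\cdots$. Let $\Delta'$ consist of the FDs $X_i\to K_{i+1}$. Every $\Delta$-closed set is $\Delta'$-closed. If $Z$ is not $\Delta$-closed, take the largest $i$ with $K_i\subseteq Z$. Then $\mathrm{Min}(K_i)\neq\emptyset$ and $X_i\subseteq Z$, while $K_{i+1}\not\subseteq Z$. So $Z$ is not $\Delta'$-closed, and the two sets of FDs are equivalent.

**Item (3).** The agree set contains $K_i$ but not $K_{i+1}$. If it contains $X$ or $Y$, it omits part of their closure and is not closed. Otherwise it is closed, by the definition of $\mathrm{Min}(K_i)$. ∎

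## B Proof of Theorem 3.5

Our encodings of graphs as facts are versions of the fact-wise reductions of [20, 21]. We treat tuples as constants. We repeatedly use that a set $Z$ with $K\subseteq Z\subsetneq X\in\mathrm{Min}(K)$ is closed.

**Lemma B.1.** *Let $X_1,\dots,X_r\in\mathrm{Min}(K)$ be distinct. For an $r$-tuple $p$, let $f_p$ be the fact that holds $(p_i:a\notin X_i)$ at each position $a$. If $p\ne p'$, then $f_p\ne f_{p'}$, and these facts conflict iff $p$ and $p'$ differ in exactly one coordinate.*

*Proof.* The agree set is $\bigcap_{i:\,p_i\ne p'_i}X_i$. A single $X_i$ is not closed, and so differs from $U$. An intersection of two or more contains $K$ and is a proper subset of some $X_i$, so it is closed. ∎

### B.1 The Uniform Repairs Case

An FPRAS for $Q_R$ gives one for $Z(D)$. If a fact $f$ is isolated, then $Z(D\setminus\{f\})/Z(D)=1/2$. Otherwise, by Lemma 3.2, this ratio is $1-\rho$, where $\rho$ is the repair relative frequency of $f$. Deleting $f$ from a consistent set keeps it consistent, so $\rho\le1/2$. Thus an approximation of $\rho$ gives one of $1-\rho$ with no larger relative error. Removing the facts one by one and multiplying these ratios yields $1/Z(D)$.

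It now suffices to show that approximating $Z(D)$ within a factor of 2 is NP-hard. Let $K=K_*$. As $\Delta$ is neither reducible nor exceptional, one of the following cases applies.

**Case 1: two members of $\mathrm{Min}(K)$ have different closures.** Name them $X,Y$ so that $X\not\subseteq Y^+$. We reduce from maximum cut, which is NP-hard [13].

Let $G$ have $\nu$ vertices and $m$ edges, and put $t=3(\nu+3)$. A *clause* is a triple $q=(e,b,j)$ of an edge $e$, a *sign* $b\in\{0,1\}$ and an index $j\in[t]$. For each clause $q=(e,b,j)$ and each $v\in e$, create a fact $f_{q,v}$ as follows.

| Positions | Value |
|---|---|
| $X\cap Y$ | a fixed constant |
| $Y\setminus X$ | $v$ |
| $(X\cap Y^+)\setminus Y$ | $b$ |
| $Y^+\setminus(X\cup Y)$ | $(v,b)$ |
| $X\setminus Y^+$ | $q$ |
| all others | $(q,v)$ |

For two different pairs $(q,v)$, the agree set is:

- $X$, if they have the same clause;
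- $Y$, if they have the same vertex and different signs;
- $Y^+$, if they have the same vertex and sign but different clauses;
- $X\cap Y^+$ or $X\cap Y$, if both clause and vertex differ.

None of these sets is $U$, so the facts are distinct. Exactly the first two cases are conflicts.

Call a consistent set *compatible* with $\sigma:V(G)\to\{0,1\}$ if each of its facts $f_{q,v}$ has sign $\sigma(v)$. Every consistent set is compatible with some $\sigma$. For a given $\sigma$, the clause $(e,b,j)$ independently offers $1+|\{v\in e:\sigma(v)=b\}|$ choices. The two signs together give $2\cdot2$ choices if $e$ is cut by $\sigma$, and $3\cdot1$ otherwise. So if $\kappa$ is the size of a maximum cut, then

$$3^{tm}(4/3)^{t\kappa}\le Z(D)\le2^\nu\,3^{tm}(4/3)^{t\kappa}.$$

Since $(4/3)^t>2^{\nu+3}$, a factor-2 approximation of $Z(D)$ determines $\kappa$.

**Case 2: there are distinct $X_1,X_2,X_3\in\mathrm{Min}(K)$ whose union is not $U$.** Let $G$ be cubic, with $\nu$ vertices and vertex cover number $\tau$. Replace each edge by a path of length 7, obtaining a graph $G'$ with $10\nu$ vertices. Subdividing an edge twice raises the independence number by one [24]. So $G'$ has independence number $\alpha=11\nu/2-\tau$.

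We realize $G'$ by triples, with two triples adjacent iff they differ in exactly one coordinate. A vertex $u$ of $G$ becomes $(u,u,u)$. Number the edges at each vertex $1,2,3$. For an edge $uv$ numbered $i$ at $u$ and $j$ at $v$, choose $d_1,\dots,d_7\in[3]$ such that

- $(d_1,d_2,d_3)$ is a permutation with $d_1=i$;
- $(d_5,d_6,d_7)$ is a permutation with $d_7=j$;
- $d_4\notin\{d_3,d_5\}$.

Starting from $(u,u,u)$, step $s$ overwrites coordinate $d_s$, with a fresh constant if $s\le4$ and with $v$ otherwise. The path ends at $(v,v,v)$.

Consecutive steps change different coordinates, and no coordinate returns to an earlier value, so each path is induced. Interior points of different paths can agree only in coordinates that hold a common end $u$. The only interior points holding $u$ twice are the three neighbours of $(u,u,u)$, and any two of them agree in just one coordinate. Finally, $(w,w,w)$ agrees in no coordinate with any point of a path that does not end at $w$. So the triples induce $G'$.

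Apply Lemma B.1. Then make $t$ copies of each $f_p$, the $j$-th holding $(p,j)$ at all positions outside $X_1\cup X_2\cup X_3$. Agree sets between different triples do not change. The copies of one triple have agree set $X_1\cup X_2\cup X_3$, so they form a clique or an independent set, depending only on $\Delta$. Let $\lambda=t$ or $\lambda=2^t-1$ accordingly. Then $Z(D)=\sum_I\lambda^{|I|}$ over the independent sets $I$ of $G'$, and hence

$$\lambda^\alpha\le Z(D)\le2^{10\nu}\lambda^\alpha.$$

Take a constant $t$ with $\log_2t>11/\gamma$. A factor-2 approximation of $Z(D)$ then gives $\alpha$, and so $\tau$, within $\gamma\nu$. This is NP-hard by (F4). ∎

### B.2 The Uniform Sequences Case

By Lemma 3.4(2), some $\mathrm{Min}(K)$ has two members. By Lemma B.1 with $r=2$, we may take as facts the edges of any simple bipartite graph. Two edges conflict iff they are *adjacent*, that is, share a node.

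The idea is to attach many pendant edges to certain nodes. The last of these can be deleted on its own only if another edge at that node outlives them all, which is unlikely in a random order. The number of sequences is then governed by a smallest tree connecting those nodes. That tree encodes a vertex cover, as in the classical reduction to Steiner tree [6].

**The Construction.** Let $G=(V,E)$ be cubic, with $\nu$ vertices, $m=3\nu/2$ edges and vertex cover number $\tau\le m$. The *core* has a root $r$, a node for each $v\in V$, and a *terminal* for each $e\in E$. Its $4\nu$ edges are $rv$ for $v\in V$, and $ve$ for $v\in e$.

Let $q=\nu^C$, for a positive integer constant $C$ chosen later. Obtain $H_0$ from the core by attaching one pendant edge to each terminal, and $H$ by attaching $q$ of them. Both graphs are bipartite. Put

$$n=|E(H)|\le6\nu q,\qquad P=2n^2q^5.$$

For $H_0\subseteq F\subseteq H$, let $\bar F$ be the disjoint union of $F$ and $P$ paths with two edges each. Each such path has three complete sequences, all of length one. So if $c_\ell(F)$ counts the complete sequences of length $\ell$ for $F$, then $\bar F$ has $3^PP!\sum_\ell c_\ell(F)\binom{P+\ell}{\ell}$ complete sequences. We normalize this count as

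$$\Phi(F)=P^{-|E(F)|}\sum_\ell c_\ell(F)\binom{P+\ell}{\ell}.$$

**Lemma B.2.** *An FPRAS for $Q_R$ yields a randomized polynomial-time approximation of $\Phi(H)/\Phi(H_0)$ within a factor of $e^2$.*

*Proof.* Pass from $H_0$ to $H$ by adding pendant edges one at a time. Consider a step from $F$ to $F'$ that adds $p$ at a terminal, and let $f$ be an earlier pendant edge at that terminal.

Take a complete sequence for $\bar F'$ in which $f$ survives. It must delete $p$. Erase $p$ from the sequence: drop the operation $\{p\}$, or replace the operation $\{p,g\}$ by $\{g\}$. Every edge other than $f$ that is adjacent to $p$ is also adjacent to $f$. So the result is a complete sequence for $\bar F$ in which $f$ survives.

Conversely, take such a sequence for $\bar F$, of length $P+\ell$ with $\ell<n$. We may insert $\{p\}$ at any of $P+\ell+1$ places, since $f$ justifies it. Any other preimage adds $p$ to one of at most $\ell$ operations on edges of $F$. So the number of preimages lies between $P$ and $P+2n$.

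Let $\rho$ and $\rho'$ be the sequence relative frequencies of $f$ in $\bar F$ and $\bar F'$. They are positive by Lemma 3.2. The count of preimages gives

$$\frac{\Phi(F')}{\Phi(F)}=\theta\,\frac{\rho}{\rho'}\quad\text{with}\quad1\le\theta\le1+\frac{2n}P.$$

There are at most $n$ steps, so the factors $\theta$ multiply to at most $e$. Using $\frac1{2n}$-estimates of all the frequencies costs at most another factor of $e$. ∎

**Patterns.** A *pattern* $\Pi$ of $F$ is a family of disjoint sets, each consisting of one edge or of two adjacent edges. The pattern of a complete sequence consists of its surviving edges, as singletons, and its two-edge operations.

A sequence with pattern $\Pi$ is an ordering of $|E(F)|-|\Pi|$ operations: the pairs in $\Pi$, and one single deletion for each edge that $\Pi$ does not cover. Let $\pi(\Pi)$ be the fraction of these orderings that are complete sequences, and set

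$$\Psi(F)=\sum_\Pi P^{-|\Pi|}\pi(\Pi)=P^{-|E(F)|}\sum_\ell c_\ell(F)\frac{P^\ell}{\ell!}.$$

Since $\ell\le n$ and $(1+n/P)^n\le2$, we have $\Psi(F)\le\Phi(F)\le2\Psi(F)$. There are at most $n^{2d}$ patterns with $d$ members, so $\Psi(H_0)\le2$. The graph $H_0$ is connected and has at most $6\nu$ edges, so some complete sequence for it keeps one edge and uses only single deletions. Therefore

$$\frac1{P\,(6\nu)!}\le\Psi(H_0)\le2.\tag{1}$$

**Lemma B.3.** $\ P^{-1}(6\nu)^{-3\nu}\,q^{-(m+\tau)}\le\Psi(H)\le2m(4\nu)^{3\nu}\,q^{-(m+\tau)}$.

*Proof. Lower bound.* Let $S$ be a minimum vertex cover of $G$. Form a tree $T$ from the edges $rv$ with $v\in S$, and one edge from each terminal to $S$. It has $m+\tau\le3\nu$ edges.

Every edge of $H$ outside $T$ touches the root or a terminal, and so is adjacent to an edge of $T$. We may thus delete these edges singly in any order, and then prune $T$ down to one edge in a fixed leaf-by-leaf order. For the pattern consisting of that last edge, $\pi\ge(n-m-\tau)!/(n-1)!\ge n^{-(m+\tau)}$. Now use $n\le6\nu q$.

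*Upper bound.* Let $|\Pi|=d$ and $j=m+\tau-5d$. We claim that

$$\pi(\Pi)\le m(4\nu)^{3\nu}q^{-j}.\tag{2}$$

This is trivial for $j\le0$. So assume $j>0$, which implies $d<m$.

Call a terminal *clean* if $\Pi$ covers none of its pendant edges. Each member of $\Pi$ contains pendant edges of at most one terminal, so at least $m-d$ terminals are clean. Fix a complete sequence with pattern $\Pi$. The *deadline* of a clean terminal is the step that deletes its last pendant edge. Let $e^*$ be the clean terminal with the earliest deadline, and let $L$ be the graph formed by the edges present just before that step.

Each clean terminal touches a core edge of $L$. Indeed, the single deletion at its deadline needs an adjacent edge, and only core edges can serve.

Each component of $L$ contains a member of $\Pi$. Either one of its edges survives, or the last operation on it deletes a pair, since a last single deletion would not be justified. So $L$ has at most $d$ components. The same holds for the graph $L'$ formed by the core edges of $L$, because pendant edges lie on no path between core nodes.

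The nodes of $L'$ include all clean terminals. They also include a subset of $V$ that covers all but at most $d$ edges of $G$, and so has at least $\tau-d$ elements. Hence $L'$ has at least $(m-d)+(\tau-d)-d$ edges. At most $2d$ of them are covered by $\Pi$. So at least $j$ core edges are deleted singly after all $q$ pendant edges of $e^*$.

For a fixed clean terminal and a fixed set of $j$ uncovered core edges, this event has probability $q!\,j!/(q+j)!\le j!/q^j$ in a uniformly random ordering. There are at most $m\binom{4\nu}j$ such choices, and $j\le3\nu$. This proves (2).

Summing over patterns gives

$$\Psi(H)\le m(4\nu)^{3\nu}q^{-(m+\tau)}\sum_{d\ge0}\Big(\frac{n^2q^5}P\Big)^d,$$

and the series equals 2. ∎

**Completing the Proof.** Let $x$ be the approximation from Lemma B.2. We have $P\le72\nu^2q^7$ and $q=\nu^C$. So (1) and Lemma B.3 give

$$\big|-\log_qx-(m+\tau)\big|=O\Big(\frac{\nu\log\nu+\log P}{\log q}\Big)\le c_0\Big(\frac\nu C+1\Big)$$

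for an absolute constant $c_0$. Choose $C>2c_0/\gamma$. All graphs used have size polynomial in $\nu$, and for large $\nu$ we obtain $\tau$ within $\gamma\nu$. By (F4), NP ⊆ BPP, and so RP = NP. ∎

## C Proof of Lemma 4.2

A relation that does not occur in $Q$ contributes its total weight as a factor, so assume that all occur. Let the list for $\mu_i$ consist of the sets $I_{i,j}$ with weights $a_{i,j}$. After discarding zeros and clearing denominators, these weights are positive integers.

For each $i$, take a separate block of Boolean variables that encodes an integer in binary. Choose pairwise disjoint intervals of lengths $a_{i,j}$ in its range. An interval is a union of polynomially many dyadic intervals. So membership in the $j$-th one is expressed by a DNF $S_{i,j}$ of polynomial size.

Let $D^\sharp$ contain $R_i^\sharp(j,\bar a)$ for each $R_i(\bar a)\in I_{i,j}$. Then $\bar c\in Q(\bigcup_iI_{i,j_i})$ iff some homomorphism from $Q^\sharp$ to $D^\sharp$ sends $\bar x$ to $\bar c$ and each $z_{R_i}$ to $j_i$. Substitute $\bar c$ for $\bar x$, returning 0 if repeated variables make this impossible.

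By (F3), compute a rooted decomposition of $Q^\sharp$, and for each node $v$ the set $\mathcal A_v$ of assignments to its bag described there. Homomorphisms correspond to choices of one member of each $\mathcal A_v$ such that adjacent choices agree on shared variables. For each $i$, fix a node $v_i$ whose bag contains $z_{R_i}$. For $\alpha\in\mathcal A_v$, define the gate

$$C_{v,\alpha}=\bigwedge_{i:\,v_i=v}S_{i,\alpha(z_{R_i})}\ \wedge\bigwedge_{u\text{ child of }v}\ \ \bigvee_{\beta\in\mathcal A_u\text{ agreeing with }\alpha}C_{u,\beta}.$$

The output is the disjunction of the gates at the root. The gate $C_{v,\alpha}$ mentions only blocks $i$ with $v_i$ in the subtree of $v$. So the circuit is a DNNF, and it has polynomial size.

An assignment to all blocks satisfies the circuit iff it selects intervals $j_1,\dots,j_m$ with $\bar c\in Q(\bigcup_iI_{i,j_i})$. Each such tuple is selected by exactly $\prod_ia_{i,j_i}$ assignments. The number of models is therefore $W(\mu_1,\dots,\mu_m)$, up to the known scaling, and (F1) applies. ∎

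## D Proof of Lemma 5.1

Let $z(E)=Z(E)-1$ count the nonempty consistent subsets. We estimate it recursively for nonempty sets $E$ whose facts agree on $K_i$, starting from $K_0=\emptyset$. If $K_i=K_*$, then $E$ is consistent and $z(E)=2^{|E|}-1$.

Otherwise, let $\mathrm{Min}(K_i)=\{X,Y\}$, and partition $E$ into groups $E_1,\dots,E_s$ by their values on $K_{i+1}$. Form a bipartite multigraph with the $X$-values on the left, the $Y$-values on the right, and one edge per group. By Lemma 3.4(3), a consistent subset of $E$ amounts to a matching, together with a nonempty consistent subset of each group in the matching. Thus

$$z(E)=M\big(z(E_1),\dots,z(E_s)\big),\qquad M(w_1,\dots,w_s)=\sum_{\text{matchings }J\ne\emptyset}\ \prod_{j\in J}w_j.$$

Suppose that there are $a$ left and $b$ right nodes. Let $\Omega$ be the $a\times b$ matrix whose entries are the total weights of the edges between two nodes. Then

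$$\operatorname{per}\begin{pmatrix}\Omega&\mathrm{Id}_a\\ \mathbf 1_{b\times b}&\mathbf 1_{b\times a}\end{pmatrix}=b!\,\big(1+M(w_1,\dots,w_s)\big).$$

Indeed, the first $a$ rows choose a matching, and the last $b$ rows take the remaining columns in $b!$ ways. When all $w_j\ge1$ we have $M\ge1$, so subtracting 1 at most doubles the relative error. Hence (F2) gives an FPRAS for $M$.

Evaluate $M$ at the recursive estimates. Round the result to $O(\log(1/\eta))$ fractional bits, and move it into $[1,2^{|E|}]$, which contains the true value. This keeps all numbers of polynomial length. Choose the accuracy so that evaluation and rounding together cost a factor within $e^{\pm\eta}$.

The polynomial $M$ is multilinear with nonnegative coefficients. So $\eta_j$-estimates of its arguments give a $(\sum_j\eta_j)$-estimate of its value. Errors therefore add up over the nodes of the recursion tree, of which there are at most $(|U|+1)|E|$. Dividing the permitted error and failure probability by this number gives the FPRAS. ∎

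## E Proof of Lemma 5.2

Assume $E\ne\emptyset$. For a chain, every step of the process has $X=Y$. By Lemma 3.4(3), facts with different $X$-values do not conflict, while facts with the same $X$-value in different groups always do. So we can build the conflict graph from single vertices, in polynomial time, by binary disjoint unions and joins. Here a *join* adds all edges between its two operands. This is the blocktree structure of [10, 21].

For a graph $G$ in this construction, a *plan* is a triple $(S,s,M)$ such that

- $S\subseteq V(G)$;
- $s$ is a complete sequence for $G[S]$ whose result contains $A\cap V(G)$ and avoids $B$;
- $M$ is a matching of $G-S$.

The matching reserves pairs that a later join may delete before $s$ starts. Let $T_G(w,\ell,r)$ count the plans with $|S|=w$, $|s|=\ell$ and $|M|=r$. We want $T_G(|E|,\ell,0)$ for the whole conflict graph.

**Single Vertex $f$.** We have $T(0,0,0)=\mathbf 1[f\notin A]$ and $T(1,0,0)=\mathbf 1[f\notin B]$. All other entries are zero.

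**Disjoint Union.** The two sequences interleave freely, so

$$T_G(w,\ell,r)=\sum\binom\ell{\ell_1}T_{G_1}(w_1,\ell_1,r_1)\,T_{G_2}(w_2,\ell_2,r_2),$$

summed over $w_1+w_2=w$, $\ell_1+\ell_2=\ell$ and $r_1+r_2=r$.

**Join.** Let $J(w_1,w_2,\ell,r_1,r_2,c)$ count the plans with $|s|=\ell$ in which $S$ has $w_i$ vertices in $G_i$, while $M$ has $r_i$ edges inside $G_i$ and $c$ edges across. Then $u_i=|V(G_i)|-w_i-2r_i-c$ vertices of $G_i$ lie outside both $S$ and $M$. Set $J=0$ if an argument or some $u_i$ is negative.

If $w_1w_2=0$, the sequence lives on one side. A plan is then a pair of plans together with a choice of cross edges, so

$$J=c!\binom{u_1+c}c\binom{u_2+c}c\sum_{\ell_1+\ell_2=\ell}T_{G_1}(w_1,\ell_1,r_1)\,T_{G_2}(w_2,\ell_2,r_2).$$

If $w_1,w_2>0$, then $G[S]$ has no isolated vertex. So $s$ is nonempty, and its first operation may delete any vertex or the two ends of any edge of $G[S]$. Remove this operation from $s$ and its vertices from $S$. If it deleted a pair, add that pair to $M$. This is a bijection onto the smaller plans with a marked unused vertex or a marked matching edge. Hence

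$$\begin{aligned}J(w_1,w_2,\ell,r_1,r_2,c)={}&(u_1+1)\,J(w_1-1,w_2,\ell-1,r_1,r_2,c)\\&+(u_2+1)\,J(w_1,w_2-1,\ell-1,r_1,r_2,c)\\&+(r_1+1)\,J(w_1-2,w_2,\ell-1,r_1+1,r_2,c)\\&+(r_2+1)\,J(w_1,w_2-2,\ell-1,r_1,r_2+1,c)\\&+(c+1)\,J(w_1-1,w_2-1,\ell-1,r_1,r_2,c+1).\end{aligned}$$

We compute $J$ by increasing $\ell$. Summing it over $w_1+w_2=w$ and $r_1+r_2+c=r$ gives $T_G(w,\ell,r)$. All tables have polynomially many entries, each of polynomial bit length. ∎
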